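# Frank–Wolfe and Minty Theorems for Classes of Non-Monotone Polynomial Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

We study equilibrium problems in $\mathbb{R}^n$ whose associated operator $T$ is polynomial, but need not be monotone or coercive. We introduce the asymptotically hypomonotone operators, which include the operators that are hypomonotone on $\mathbb{R}^n$ and those that are pre-monotone on $\mathbb{R}^n$ with a modulus of at most linear growth. We prove that a polynomial operator in this class, whatever its degree, is governed at infinity by a linear map on a subspace. Consequently $T+\lambda I$ is onto for all real $\lambda$, with at most $n$ exceptions. For this class, and also for all operators of degree at most two, the problem is solvable on a polyhedron whenever it is solvable on each half-line of the polyhedron. For pre-monotone polynomial operators which are asymptotically hypomonotone or are gradients, we obtain an exact analogue of the Frank–Wolfe Theorem: solvability on a polyhedron is equivalent to a boundedness condition, and the right hand sides for which a solution exists form a polyhedron. A cubic operator in the plane shows that pre-monotonicity alone suffices for neither of the last two results.

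*Keywords:* Equilibrium problems, polynomial variational inequalities, pre-monotone operators, Frank–Wolfe Theorem, surjectivity

*Mathematics Subject Classification:* 90C33, 47H05, 49J40

## 1. Introduction

Consider a nonempty, closed and convex set $K\subset\mathbb{R}^n$ and a polynomial $f:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}$ satisfying

A1: $f(x,x)=0$ for all $x\in\mathbb{R}^n$,

A2: $f(x,\cdot)$ is convex on $K$ for all $x\in K$.

A solution of the equilibrium problem EP$(f,K)$ is a point $x^*\in K$ with $f(x^*,y)\ge0$ for all $y\in K$ (see [5]). We attach to $f$ the polynomial operator $T(x)=\nabla_yf(x,x)$. By A1 and A2,

$$f(x,y)\ge f_T(x,y):=\langle T(x),y-x\rangle\qquad\forall x,y\in K,\tag{1}$$

and EP$(f,K)$ has the same solutions as EP$(f_T,K)$. The latter is the variational inequality $0\in T(x)+N_K(x)$, where $N_K$ is the normal cone. We denote it by VI$(T,K)$.

Iusem, Kassay and Sosa [19] proved that in finite dimension an asymptotic condition, called P5″, ensures solvability without any monotonicity. They developed this idea in two separate directions. One is the extension of Minty's Theorem [23] to pre-monotone operators: $T+\lambda I$ is onto for $\lambda>0$. The other is an approach to the Frank–Wolfe Theorem [14], which says that a quadratic function bounded below on a polyhedron attains its infimum there. They also showed that P5″ is not necessary in general. This leaves three questions. What remains of the surjectivity for $\lambda\le0$? Is there a Frank–Wolfe Theorem for equilibrium problems? When is P5″ necessary? We address them here for polynomial data.

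Much is known about attainment in optimization. Eaves [12] showed that boundedness on half-lines suffices in the Frank–Wolfe Theorem. The theorem extends to cubics ([1], see also [4], [21]) and to convex polynomials (see [3]); for recent mixed integer versions see [10]. For variational inequalities there is a comparable theory when $T$ is affine (see [8], [16], [13]). Beyond that case, the existence results for polynomial problems in [15] and [17] rest on conditions on the homogeneous part of highest degree, and sufficient conditions for quadratic operators appear in [24]. Megiddo [22] found a feasible but unsolvable complementarity problem whose operator is quadratic and monotone on the orthant. Recent surjectivity theorems under generalized monotonicity, for operators which need not be polynomial, can be found in [6].

The paper is organized as follows. Section 2 describes how P5″ can fail. In Section 3 we introduce asymptotically hypomonotone operators and prove our main structural result, which attaches to each polynomial operator in this class a linear map $A$ on a subspace $V$. In Section 4 we show that, for these operators and any closed convex $K$, surjectivity of $T+N_K$ follows from a degree condition on $A$. In Section 5 we prove that solvability on the half-lines of a polyhedron implies solvability on the polyhedron for three classes of polynomial operators, one of which contains all operators of degree at most two. In Section 6 we give necessary and sufficient conditions for solvability on a given polyhedron, P5″ among them, for pre-monotone polynomial operators which are asymptotically hypomonotone or are gradients. Section 7 contains final remarks.

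We now fix some terminology. We write $T'(x)$ for the Jacobian matrix and put

$$\Delta(x,y)=\Delta_T(x,y)=\langle T(x)-T(y),x-y\rangle .$$

$T$ is *monotone* if $\Delta\ge0$, and *hypomonotone* if $T+\rho I$ is monotone for some $\rho$. Following [19], $T$ is *pre-monotone* on a set $D$ if there is a *modulus* $\sigma:D\to\mathbb{R}_+$ such that

$$\Delta(x,y)\ge-\sigma(y)\|x-y\|\qquad\forall x,y\in D.\tag{2}$$

When no set is mentioned, these properties are meant on all of $\mathbb{R}^n$. Polyhedra are convex and nonempty. $K^\infty$ is the recession cone of $K$, $(K^\infty)^\circ$ is its polar cone, and $P_K$ is the metric projection onto $K$. The letter $C$ denotes constants which may change from one occurrence to the next.

## 2. Sequences along which P5″ fails

For the bifunction $f_T$, the condition of [19] can be written as follows.

P5″: There exists $R>0$ such that for each $x\in K$ with $\|x\|\ge R$ there is $u\in K$ with $\|u\|<\|x\|$ and $\langle T(x),u-x\rangle\le0$.

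**Theorem 2.1.** *If $T$ is continuous and* P5″ *holds, then* VI$(T,K)$ *has a solution.*

**Proof.** Apply Theorem 2.4 of [19] to $f_T$. □

**Lemma 2.2.** *For each consistent finite system of linear equations and inequalities there is a constant $C$ such that the distance from any point to the solution set is at most $C$ times the largest violation of the system at that point.*

**Proof.** See [18]. □

We call $\{x^k\}\subset K$ an *escaping sequence with direction $d$* if $\|x^k\|\to\infty$, $x^k/\|x^k\|\to d$, and

$$\langle T(x^k),u-x^k\rangle>0\quad\text{for all }u\in K\text{ with }\|u\|<\|x^k\|.\tag{3}$$

If P5″ fails, then an escaping sequence exists. Its direction is a unit vector in $K^\infty$, and for each $y\in K$,

$$\langle T(x^k),x^k-y\rangle<0\quad\text{for large }k.\tag{4}$$

On a polyhedron one can move backwards along $d$, an idea which comes from [2] and [19, Lemma 6.2].

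**Lemma 2.3.** *Let $K=\{x:\langle a_i,x\rangle\le\beta_i,\ 1\le i\le p\}$, and suppose that* P5″ *fails. Then there is an escaping sequence whose terms all have the same set $J$ of active constraints, and such that, with $\Lambda=\{e:\langle a_i,e\rangle\le0\ \ \forall i\in J\}$:*

i) *$\langle a_i,d\rangle=0$ for $i\in J$, and $K-x^k\subset\Lambda$ for all $k$;*

ii) *$\delta_k:=-\langle T(x^k),d\rangle>0$ for all $k$;*

iii) *$\langle T(x^k),e\rangle\ge-2\delta_k\|e\|$ for all $e\in\Lambda$ and all $k$.*

**Proof.** Pass to a subsequence on which the active set is constant and $\langle d,x^k\rangle>\|x^k\|/2$. Then i) is clear. If $e\in\Lambda$ and $\langle e,x^k\rangle<0$, we may take $u=x^k+se$ in (3) for small $s>0$, so that $\langle T(x^k),e\rangle>0$. Applying this to $-d$ gives ii). Applying it to $e-2\|e\|d$, with $0\ne e\in\Lambda$, gives iii). □

## 3. Asymptotically hypomonotone operators

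**Definition 3.1.** $T:\mathbb{R}^n\to\mathbb{R}^n$ is *asymptotically hypomonotone* if for every $\varepsilon>0$ there exists $C_\varepsilon$ such that

$$\Delta(x,y)\ge-\varepsilon\|y\|^2-C_\varepsilon\left(1+\|x-y\|^2\right)\qquad\forall x,y\in\mathbb{R}^n.\tag{5}$$

**Proposition 3.2.** *The class of asymptotically hypomonotone operators contains the hypomonotone operators, and also the pre-monotone operators with $\sigma(y)\le C(1+\|y\|)$. It is closed under sums and under translations of the argument.*

**Proof.** Use $\|y\|\|x-y\|\le\varepsilon\|y\|^2+\|x-y\|^2/(4\varepsilon)$ for the pre-monotone operators, and $\|y+y^0\|^2\le2\|y\|^2+2\|y^0\|^2$ for the translations. The rest is immediate. □

In particular the class is stable under the addition of arbitrary affine maps.

**Example 3.3.** Define $T:\mathbb{R}^2\to\mathbb{R}^2$ by $T(x,t)=(x^3,t-3x^2)$. Given two points, let $q$ and $k$ be the increments of $x^2$ and of $t$. Then $\Delta\ge\frac34q^2-3qk+k^2\ge-2k^2$, so $T$ is hypomonotone. At $z=(x,x^2)$ we have $\langle T(z),z\rangle=-x^4$, so $T$ is neither coercive nor pre-monotone. Its homogeneous part of highest degree vanishes on a line. Nevertheless, Corollary 4.3 will show that $T+N_K$ is onto for every closed convex $K$.

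Our analysis rests on a rigidity property in the plane.

**Lemma 3.4.** *Let $Q=(Q_1,Q_2):\mathbb{R}^2\to\mathbb{R}^2$ be a monotone polynomial operator. If $Q_1(\cdot,0)$ and $Q_2(0,\cdot)$ are constant, then $\Delta_Q$ vanishes identically.*

**Proof.** We may assume that $Q(0)=0$ and $Q\ne0$. By hypothesis, $Q$ is a finite sum of terms

$$Q_{ij}(s,t)=\left(\alpha_{ij}s^{i-1}t^j,\ \beta_{ij}s^it^{j-1}\right),\qquad i,j\ge1.$$

Let $(i,j)$ be a vertex of the convex hull of the pairs for which $Q_{ij}\ne0$. Choose $p,q\in\mathbb{R}$ so that $(i,j)$ is the only maximizer of $pi+qj$ among these pairs, and let $D_r=\mathrm{diag}(r^p,r^q)$. The operators $z\mapsto r^{-pi-qj}D_rQ(D_rz)$ are monotone and converge pointwise to $Q_{ij}$ as $r\to\infty$. Hence the symmetric part of the Jacobian of $Q_{ij}$ is positive semidefinite everywhere. Write $\alpha=\alpha_{ij}$ and $\beta=\beta_{ij}$.

If $i,j\ge2$, then semidefiniteness at $(1,1)$ gives $\alpha,\beta\ge0$ and

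$$4ij\,\alpha\beta\le(j\alpha+i\beta)^2\le4(i-1)(j-1)\alpha\beta .$$

This forces $\alpha=\beta=0$, which is impossible.

If $i=1$, the first diagonal entry is zero. Then so is the off-diagonal one, and $\beta=-j\alpha\ne0$. At $(s,1)$ the second diagonal entry is $(j-1)\beta s$, which changes sign unless $j=1$. Symmetrically, $j=1$ implies $i=1$.

So $(1,1)$ is the only vertex, and $Q(s,t)=(\alpha t,-\alpha s)$. □

For the rest of this section, $T$ is an asymptotically hypomonotone polynomial operator. By (5) there is $C_0\ge0$ with

$$\Delta(x,y)\ge-C_0\left(1+\|x\|^2+\|y\|^2\right)\qquad\forall x,y\in\mathbb{R}^n.\tag{6}$$

Put

$$\Psi(x)=\Delta(x,0)+(C_0+1)\left(1+\|x\|^2\right).$$

Then $\Psi(x)\ge1+\|x\|^2$ and $|\Delta(x,0)|\le C\Psi(x)$.

**Lemma 3.5.** *There is $C$ such that, for all $v,w\in\mathbb{R}^n$, each coefficient of the polynomial*

$$(s,t,s',t')\mapsto\Delta(sv+tw,\ s'v+t'w)$$

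*has absolute value at most $C(\Psi(v)+\Psi(w))$. In particular,*

$$\Psi(v+w)+|\Delta(v+w,v)|\le C\left(\Psi(v)+\Psi(w)\right).\tag{7}$$

**Proof.** The polynomial in question is $\Delta_Q$, where

$$Q(s,t)=\left(\langle T(sv+tw),v\rangle,\ \langle T(sv+tw),w\rangle\right).$$

The polynomials $\Delta_Q$, with $Q$ a planar operator of degree at most $\deg T$, form a finite dimensional space. We norm it by the largest absolute value of a coefficient.

If the statement fails, there are $v^k,w^k$, with corresponding operators $Q^k$, such that $\Psi(v^k)+\Psi(w^k)=o(\|\Delta_{Q^k}\|)$. A subsequence of $\Delta_{Q^k}/\|\Delta_{Q^k}\|$ converges to some $\Delta_Q$ of norm one. By (6) and $\Psi(x)\ge1+\|x\|^2$, the operator $Q$ is monotone. From $|\Delta(x,0)|\le C\Psi(x)$ we get

$$\Delta_Q\big((1,0),0\big)=\Delta_Q\big((0,1),0\big)=0.$$

Thus the nondecreasing polynomials $Q_1(\cdot,0)$ and $Q_2(0,\cdot)$ take equal values at $0$ and $1$, so they are constant. Lemma 3.4 gives $\Delta_Q=0$, a contradiction. □

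Inequality (7) is a counterpart, for operators which need not be monotone or be gradients, of the quasi-triangle inequalities for convex functions of finite type in [7]. We can now prove our structure theorem.

**Theorem 3.6.** *Let $T$ be an asymptotically hypomonotone polynomial operator. Let $V$ be the set of $d\in\mathbb{R}^n$ such that $r\mapsto T(x+rd)$ is affine for every $x$. Then $V$ is a subspace. Moreover, denoting by $\Pi$ the orthogonal projection onto $V$:*

i) *there is a linear map $A:V\to V$ such that*

$$\Pi T(x+v)=\Pi T(x)+Av\qquad\forall x\in\mathbb{R}^n,\ v\in V;\tag{8}$$

ii) *there is $c>0$ such that for every $\varepsilon>0$ there exists $C_\varepsilon$ with*

$$\langle T(v+w),w\rangle\ge c\left(\mathrm{dist}(w,V)^3+\|\Pi T(w)\|^2\right)-\varepsilon\|v\|^2-C_\varepsilon\left(1+\|w\|^2\right)\tag{9}$$

*for all $v\in V$ and $w\in\mathbb{R}^n$.*

**Proof.** Let $V'$ be the set of $d$ for which the polynomial $r\mapsto\Psi(rd)$ has degree at most two. It contains $V$, and by (7) it is a subspace. We show that $V'\subset V$.

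Take $d\in V'$. By (7),

$$|r\langle T(x+rd)-T(x),d\rangle|\le C\left(\Psi(x)+\Psi(rd)\right).$$

Hence $r\mapsto\langle T(x+rd),d\rangle$ is affine, and its slope $\langle T'(x)d,d\rangle$ is bounded independently of $x$. Being a polynomial in $x$, this slope is a constant $\gamma(d)$.

For fixed $x$ and $w$, as $r\to\infty$,

$$\Delta(x+rd,x-w)=\gamma(d)r^2+\langle T(x+rd),w\rangle+O(r).$$

So (6) gives

$$\liminf_{r\to\infty}r^{-2}\langle T(x+rd),w\rangle\ge-\gamma(d)-C_0\|d\|^2\qquad\forall w\in\mathbb{R}^n.$$

If $r\mapsto T(x+rd)$ had degree at least two, a large negative multiple of its leading coefficient would violate this inequality. Thus $V'=V$. It follows that $T(x+v)=T(x)+T'(x)v$ for all $v\in V$.

i) For $v,v'\in V$,

$$\lim_{r\to\infty}r^{-2}\Delta(x+rv,rv')=\gamma(v)+\gamma(v')-\langle T'(x)v,v'\rangle-\langle T'(0)v',v\rangle .$$

By (6), the polynomial $x\mapsto\langle T'(x)v,v'\rangle$ is bounded above. The same holds with $-v'$ in place of $v'$, so this polynomial is constant. Hence (8) holds with $Av=\Pi T'(0)v$.

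ii) We claim first that

$$\mathrm{dist}(w,V)^3+\|\Pi T(w)\|^2\le C\Psi(w)\qquad\forall w\in\mathbb{R}^n.\tag{10}$$

Let $x=w-\Pi w$. Since $\Psi$ has degree at most two on $V$, (7) gives $\Psi(x)\le C\Psi(w)$. Let $\Phi_j$ be the homogeneous component of degree $j$ of $\Delta(\cdot,0)$. The numbers $\Phi_j(x)$ are the coefficients of $s\mapsto\Delta(sx,0)$, so $|\Phi_j(x)|\le C\Psi(x)$ by Lemma 3.5. Because $V'=V$, the forms $\Phi_j$ with $j\ge3$ have no common zero on the unit sphere of $V^\perp$. By compactness and homogeneity, $\|x\|^3\le C\sum_{j\ge3}|\Phi_j(x)|$ when $\|x\|\ge1$. Since $\Psi\ge1$, this bounds the first term in (10).

For the second term, note that for $v\in V$,

$$\Delta(w,v)=\Delta(w,0)-\langle T(w),v\rangle+\langle T(0),v\rangle-\langle T'(0)v,w-v\rangle .$$

By (6) there is $C_1>0$ with $\langle\Pi T(w),v\rangle\le C_1(\Psi(w)+\|v\|^2)$. Taking $v=\Pi T(w)/(2C_1)$ completes the proof of (10).

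Finally, $v\mapsto\Delta(v+w,v)$ is affine on $V$. Therefore (5) gives

$$2\Delta(v+w,v)=\Delta(w,0)+\Delta(2v+w,2v)\ge\Psi(w)-4\varepsilon\|v\|^2-C_\varepsilon\left(1+\|w\|^2\right).$$

Since $T$ is affine on $V$, we also have

$$|\langle T(v),w\rangle|\le\varepsilon\|v\|^2+C_\varepsilon\left(1+\|w\|^2\right)\qquad\forall v\in V.$$

Combining these two estimates with (10) and renaming $\varepsilon$, we obtain (9). □

Neither $V$ nor $A$ changes if we translate the argument of $T$ or add a constant to $T$. Adding $\lambda I$ to $T$ preserves $V$ and replaces $A$ by $A+\lambda I$. By (8),

$$\langle T(x+sd),d\rangle=\langle T(x),d\rangle+s\langle Ad,d\rangle\qquad\forall d\in V.\tag{11}$$

The operator $T(rx)/r$ usually has no limit as $r\to\infty$. The next result shows that along the sequences which matter for existence, only $A$ is visible.

**Proposition 3.7.** *Let $K$ be closed and convex, $y\in K$, and $\Gamma=K^\infty\cap V$. Suppose that $x^k\in K$, $r_k:=\|x^k\|\to\infty$, $x^k/r_k\to d$, and*

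$$\langle T(x^k),u-x^k\rangle\ge0\quad\text{for all }u\in y+\Gamma\text{ with }\|u\|<r_k.$$

*Then $d\in\Gamma$, and*

$$\lim_{k\to\infty}r_k^{-2}\langle T(x^k),\,y+r_ke-x^k\rangle=\langle Ad,e-d\rangle\qquad\forall e\in V.\tag{12}$$

**Proof.** We apply (9) to $T(y+\cdot)$ twice. With $v=0$ and $w=x^k-y$, its left hand side is nonpositive for large $k$. So $\mathrm{dist}(x^k-y,V)^3=O(r_k^2)$, which gives $d\in V$, and hence $d\in\Gamma$.

Now put $v^k=(r_k-\|y\|-1)d$ and $w^k=x^k-y-v^k$. Then $w^k=o(r_k)$. For large $k$ we may take $u=y+v^k$ in the hypothesis, so $\langle T(x^k),w^k\rangle\le0$. By (9),

$$c\|\Pi T(y+w^k)\|^2-\langle T(x^k),w^k\rangle\le\varepsilon r_k^2+C_\varepsilon\left(1+\|w^k\|^2\right).$$

Both terms on the left are nonnegative and $\varepsilon$ is arbitrary, so both are $o(r_k^2)$. By (8),

$$\langle T(x^k),y+r_ke-x^k\rangle=\langle Av^k+\Pi T(y+w^k),\,r_ke-v^k\rangle-\langle T(x^k),w^k\rangle ,$$

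and (12) follows. □

## 4. The surjectivity theorem

In this section $K$ is any nonempty closed convex set. The operator $T+N_K$ is onto precisely when VI$(T-b,K)$ is solvable for all $b\in\mathbb{R}^n$.

With $\Gamma=K^\infty\cap V$, define $h:V\to V$ by

$$h(v)=v-P_\Gamma(v-Av).$$

Its zeros are the solutions of the homogeneous linear complementarity problem VI$(A,\Gamma)$. If $0$ is the only one, let $\deg(A,\Gamma)$ be the Brouwer degree of $h$ on a ball of $V$ centered at $0$. We set it equal to $1$ if $V=\{0\}$. The use of this degree is standard (see [9], [13]); the new ingredient is the a priori bound provided by Proposition 3.7.

**Theorem 4.1.** *Let $T$ be an asymptotically hypomonotone polynomial operator. If $0$ is the only solution of* VI$(A,\Gamma)$ *and $\deg(A,\Gamma)\ne0$, then $T+N_K$ is onto.*

**Proof.** The hypotheses are unaffected by translations and by adding a constant to $T$. So it suffices to solve VI$(T,K)$ when $0\in K$. Put $K_0=\Gamma$ and

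$$K_s=\{x\in sK:(1-s)\,\mathrm{dist}(x,V)\le s\}\qquad(0<s\le1).$$

These sets are closed and convex, $K_1=K$, and $\Gamma\subset K_s\subset K$.

They depend continuously on $s$ in the sense of Painlevé–Kuratowski. Indeed, if $x^j\in K_{s_j}$, $s_j\to s$ and $x^j\to x$, then $x\in K_s$, also when $s=0$. Conversely, if $s>0$, $x\in K_s$ and $0<\alpha<1$, then $\alpha x\in K_{s'}$ for all $s'$ near $s$; and $K_0$ is contained in every $K_{s'}$. Projections onto closed convex sets are continuous under this convergence [25, Proposition 4.9]. Hence

$$H_s(x)=x-P_{K_s}(x-T(x))$$

is continuous in $(s,x)$. The zeros of $H_s$ are the solutions of VI$(T,K_s)$.

We claim that these zeros are bounded uniformly in $s$. Otherwise there are zeros $x^k$ with $r_k=\|x^k\|\to\infty$ and $x^k/r_k\to d$. They satisfy $\langle T(x^k),u-x^k\rangle\ge0$ for all $u\in\Gamma$. Proposition 3.7, with $y=0$, gives $d\in\Gamma$ and $\langle Ad,e-d\rangle\ge0$ for all $e\in\Gamma$. So $d$ is a nonzero solution of VI$(A,\Gamma)$, contrary to the hypothesis.

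Thus $H_1$ and $H_0$ have the same degree on large balls. Since $I-H_0$ takes its values in $V$, the reduction property of the degree shows that $H_0$ has the same degree as its restriction to $V$. By (8), that restriction is

$$v\mapsto v-P_\Gamma\left(v-Av-\Pi T(0)\right).$$

It differs from $h$ by at most $\|T(0)\|$. The map $h$ is positively homogeneous and vanishes only at $0$, so the degree on large balls is $\deg(A,\Gamma)\ne0$. Therefore $H_1$ has a zero. □

**Corollary 4.2.** *If $T$ is an asymptotically hypomonotone polynomial operator, then $T+\lambda I$ is onto for every $\lambda\in\mathbb{R}$ such that $-\lambda$ is not an eigenvalue of $A$. In particular, there are at most $n$ real values of $\lambda$ for which $T+\lambda I$ is not onto.*

**Proof.** Apply Theorem 4.1 to $T+\lambda I$ and $K=\mathbb{R}^n$. Then $h=A+\lambda I$ is an invertible linear map, whose degree is $\pm1$. □

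For a monotone polynomial operator this extends Minty's Theorem to all but finitely many negative $\lambda$. Diagonal linear maps show that $n$ exceptions can occur.

**Corollary 4.3.** *Let $T$ be an asymptotically hypomonotone polynomial operator. If $\langle T(y+sd),d\rangle\to+\infty$ as $s\to\infty$ for all $y\in K$ and $0\ne d\in K^\infty$, then $T+N_K$ is onto.*

**Proof.** By (11), $\langle Ad,d\rangle>0$ for $0\ne d\in\Gamma$. The same holds for $A_s=(1-s)A+sI$, $0\le s\le1$. Any solution $v$ of VI$(A_s,\Gamma)$ satisfies $\langle A_sv,v\rangle=0$, and so $v=0$. Hence $\deg(A,\Gamma)=\deg(I,\Gamma)=1$. □

## 5. Existence of solutions on polyhedra

Given $d\ne0$, we call $\{y+sd:s\ge0\}$ a *descent half-line* if $\langle T(y+sd),d\rangle<0$ for all $s\ge0$. For continuous $T$, these are exactly the half-lines on which the variational inequality has no solution.

If $T$ is polynomial and $K$ contains no descent half-line, then the following holds.

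(D) For $y\in K$ and $e\in K^\infty$, the polynomial $s\mapsto\langle T(y+se),e\rangle$ either vanishes identically or has a positive leading coefficient.

**Theorem 5.1.** *Let $K$ be a polyhedron and let $T$ be a polynomial operator with at least one of these properties:*

a) *$T$ is asymptotically hypomonotone;*

b) *$T$ is pre-monotone on $K$, with $\sigma(y)=o(\|y\|)$ as $\|y\|\to\infty$ in $K$;*

c) *$T$ has degree at most two.*

*Then the following statements are equivalent:*

i) *the variational inequality is solvable on every half-line contained in $K$;*

ii) P5″ *holds on every polyhedron contained in $K$;*

iii) *the variational inequality is solvable on every polyhedron contained in $K$.*

**Proof.** Theorem 2.1 gives ii) ⇒ iii), and iii) ⇒ i) is trivial. The hypotheses and i) pass to smaller polyhedra. So it remains to derive a contradiction from (D) and the failure of P5″ on $K$. Take $x^k$, $d$, $J$ and $\delta_k$ as in Lemma 2.3.

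*Case* a). By (3), Proposition 3.7 applies with any $y\in K$. Thus $d\in V$, and (12) with $e=0$, together with (4), gives $\langle Ad,d\rangle\le0$. By (11), $\langle T(x^1+sd),d\rangle\le-\delta_1<0$ for all $s\ge0$. This contradicts (D).

*Case* b). For $y\in K$ and large $k$, (2) and (4) give $\langle T(y),x^k-y\rangle\le\sigma(y)\|x^k-y\|$. Hence $\langle T(y),d\rangle\le\sigma(y)$ on $K$. The polynomial $s\mapsto\langle T(x^1+sd),d\rangle$ is therefore bounded above by $o(s)$ as $s\to\infty$, and it is negative at $s=0$. This contradicts (D).

*Case* c). Let $T_2$ be the homogeneous part of degree two of $T$. By (D),

$$\langle T_2(e),e\rangle\ge0\qquad\forall e\in K^\infty.\tag{13}$$

Put

$$L=\{e:\langle a_i,e\rangle=0\ \ \forall i\in J\},\qquad K'=\{x\in K:\langle a_i,x\rangle=\beta_i\ \ \forall i\in J\}.$$

By Lemma 2.3, $d\in L$ and

$$|\langle T(x^k),e\rangle|\le2\delta_k\|e\|\qquad\forall e\in L.\tag{14}$$

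The positive numbers $\delta_k/\|x^k\|^2$ converge to $-\langle T_2(d),d\rangle$, which is nonpositive by (13). So they converge to $0$. Dividing (14) by $\|x^k\|^2$, we find that $T_2(d)$ is orthogonal to $L$.

Let $M(y)=T'(y)d$. This is an affine map, with linear part $M_1y=T_2'(y)d$. We have

$$\langle T(y+sd),e\rangle=\langle T(y),e\rangle+s\langle M(y),e\rangle\qquad\forall e\in L.\tag{15}$$

Put $g(y)=\langle T(y),d\rangle$ and $\ell(y)=\langle M(y),d\rangle$. By (D) and (15), $\ell\ge0$ on $K$, and $g\ge0$ at the points of $K$ where $\ell$ vanishes.

For fixed $\eta\in(0,1)$, the point $x^k-(1-\eta)\|x^k\|d$ lies in $K'$ for large $k$. Indeed, the constraints with $\langle a_i,d\rangle=0$ are unaffected, and the slack of the others tends to infinity. Letting $\eta$ tend to $0$ slowly with $k$, we can write, for large $k$,

$$x^k=y^k+t_kd,\qquad y^k\in K',\quad t_k\to\infty,\quad\|y^k\|=o(t_k).$$

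By (15),

$$G_k:=-g(y^k)=\delta_k+t_k\ell(y^k)>0 .$$

Thus $\delta_k\le G_k$ and $\ell(y^k)\le G_k/t_k$. Also $\ell(y^k)=o(t_k)$, because $\ell$ is affine.

Suppose first that $\ell$ vanishes somewhere on $K'$. By Lemma 2.2 there are $\bar y^k\in K'$ with $\ell(\bar y^k)=0$ and $\|y^k-\bar y^k\|\le C\ell(y^k)$. On the segment between $y^k$ and $\bar y^k$ the gradient of $g$ is $o(t_k)$. Hence $g(\bar y^k)=-G_k+o(G_k)<0$ for large $k$, a contradiction.

Otherwise $\ell$ has a positive minimum on $K'$. Consider the polyhedral cone

$$E=\{e\in K^\infty\cap L:\langle M_1e,d\rangle=0\}.$$

The point $y^k$ violates the system defining $E$ by at most $C(1+\ell(y^k))$. By Lemma 2.2, and since $\ell(y^k)$ is bounded away from zero, there are $e^k\in E$ with $1+\|y^k-e^k\|\le C\ell(y^k)$. It follows that

$$\|e^k\|=o(t_k),\qquad T(y^k)=T_2(e^k)+o(G_k),\qquad M(y^k)=M_1e^k+O(G_k/t_k).\tag{16}$$

For $e\in E$ and $s\ge0$, (13) gives

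$$0\le\langle T_2(e+sd),e+sd\rangle=\langle T_2(e),e\rangle+s\left(\langle T_2(e),d\rangle+\langle M_1e,e\rangle\right).$$

Here the terms in $s^2$ and $s^3$ vanish because $\langle M_1e,d\rangle=0$ and $T_2(d)$ is orthogonal to $L$. Letting $s\to\infty$ and using (16), we obtain

$$\langle M_1e^k,e^k\rangle\ge-\langle T_2(e^k),d\rangle=G_k+o(G_k).$$

Now (15), (16) and (13) give

$$\langle T(x^k),e^k\rangle=\langle T_2(e^k),e^k\rangle+t_k\langle M_1e^k,e^k\rangle+O(G_k\|e^k\|)\ge t_kG_k+o(t_kG_k).$$

But by (14) the left hand side is at most $2G_k\|e^k\|=o(t_kG_k)$. This is the required contradiction. □

For bifunctions, Theorem 5.1 takes the form of the Frank–Wolfe Theorem. The inequality in the second alternative below is the undermonotonicity condition of [20].

**Corollary 5.2.** *Let $K$ be a polyhedron and let the polynomial $f$ satisfy* A1 *and* A2. *Assume one of the following:*

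- *$\deg f\le3$;*
- *$f(x,\cdot)$ is convex on $\mathbb{R}^n$ for all $x\in\mathbb{R}^n$, and $f(x,y)+f(y,x)\le\theta\|x-y\|^2$ for some $\theta$ and all $x,y\in\mathbb{R}^n$.*

*If $f(\cdot,y)$ is bounded above on $K$ for each $y\in K$, then* EP$(f,K)$ *has a solution.*

**Proof.** In the first case $\deg T\le2$. In the second, (1) holds on $\mathbb{R}^n$ and gives $\Delta(x,y)\ge-\theta\|x-y\|^2$. On a descent half-line in $K$, (1) would give

$$f(y+sd,y)\ge-s\langle T(y+sd),d\rangle\to+\infty .$$

So there is none, and Theorem 5.1 applies. □

**Remark 5.3.** Case c) contains the attainment theorems of [14], [12] and [1]. Let $\varphi$ be a polynomial of degree at most three, bounded below on each half-line of the polyhedron $K$. Then $T=\nabla\varphi$ has no descent half-line in $K$, so P5″ holds.

Let $x^k$ minimize $\varphi$ on $K_k=\{x\in K:\|x\|\le k\}$. Then $x^k$ solves VI$(T,K_k)$. For large $k$, P5″ shows that $\langle T(x^k),\cdot\rangle$ attains its minimum over $K_k$ at a point of norm less than $k$. Hence $x^k$ solves VI$(T,K)$, and so it is a critical point of $\varphi$ on the affine hull of a face of $K$. A polynomial has finitely many critical values. Therefore $\varphi(x^k)$ is eventually constant, and the infimum is attained.

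The next two examples mark the limits of Theorem 5.1.

**Example 5.4.** Take $K=\mathbb{R}^2$ and

$$T(x,t)=(1+x^3-xt,\ t-x^2).$$

For $d=(d_1,d_2)\ne0$, the leading term of $\langle T(y+sd),d\rangle$ is $d_1^4s^3$ if $d_1\ne0$, and $d_2^2s$ otherwise. So $T$ is coercive along every half-line. Yet $T$ has no zero, since $T(x,x^2)=(1,0)$. Its range is not closed, since $T(x,x^2+1/x)=(0,1/x)$.

For $z=(x,t)$ and $z'=(x+p,t+k)$, a direct computation gives

$$\Delta(z',z)=\left(k-p^2-\tfrac32xp\right)^2+\left(\tfrac34x^2-t\right)p^2 .$$

If this is negative, then $t>\frac34x^2$ and $|k-p^2-\frac32xp|<\sqrt t\,|p|$. Hence $p^2\le|k|+3\sqrt t\,|p|$, and so $p^2\le2|k|+9t$. Since $\Delta(z',z)\ge-tp^2$, we get in all cases

$$\Delta(z',z)\ge-\left(|t|+3|t|^{3/2}\right)\|z'-z\|\qquad\text{and}\qquad\Delta(z',z)\ge-10t^2-k^2 .$$

Thus $T$ is cubic, it is pre-monotone with a modulus of order $\|z\|^{3/2}$, and it satisfies (5) for $\varepsilon=10$. So the degree in c) cannot be raised, and in a) it is not enough to require (5) for a single $\varepsilon$.

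**Example 5.5.** Take $K=[0,1]\times\mathbb{R}_+$ and

$$T(x,t)=(2tx-1,\ x^2t-x).$$

The half-lines of $K$ are vertical, and none is a descent half-line. A solution must satisfy $x^2t-x\ge0$, so either $x=0$ or $xt\ge1$. In the first case the first component of $T$ is $-1$, and in the second it is positive while $x>0$. So there is no solution.

For $z,z'\in K$, written as in Example 5.4,

$$\Delta(z',z)=2(t+k)p^2+(x+p)^2k^2+\left(2xp-p+t\left((x+p)^2-x^2\right)\right)k\ge-(3+t)|k| .$$

Hence $o(\|y\|)$ cannot be replaced by $O(\|y\|)$ in b). The example also shows that in a) the inequality (5) is needed on the whole space, and not only on $K$.

## 6. A Frank–Wolfe theorem for pre-monotone operators

Theorem 5.1 concerns all the polyhedra inside $K$ at once. For pre-monotone operators we can characterize solvability on $K$ itself.

Given a polynomial operator $T$, define

$$S=\tfrac12\left(T'(0)-T'(0)^{\top}\right),\qquad W=\left\{d:\ T'(x)d=Sd=-T'(x)^{\top}d\ \ \forall x\in\mathbb{R}^n\right\}.$$

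Let $\pi$ be the orthogonal projection onto $U=W^\perp$, and put $F(x)=T(x)-T(0)-Sx$. For $d\in W$ we have $F'(x)d=F'(x)^\top d=0$, and $F(0)=0$. Hence $F$ takes its values in $U$, and

$$T(x)=T(0)+Sx+F(\pi x).\tag{17}$$

**Lemma 6.1.** *Let $T$ be a pre-monotone polynomial operator. If $r\mapsto T(x+rd)$ is affine and $\langle T'(x)d,d\rangle=0$ for all $x$, then $d\in W$.*

**Proof.** We have $\Delta(x+rd,y)=\Delta(x,y)+r\beta(x,y)$, where

$$\beta(x,y)=\langle T(x)-T(y),d\rangle+\langle T'(x)d,x-y\rangle .$$

Letting $r\to\pm\infty$ in (2) gives $|\beta(x,y)|\le\sigma(y)\|d\|$ for all $x$. So the polynomial $\beta(\cdot,y)$ is constant, and equal to $\beta(y,y)=0$. Differentiating in $y$ gives $T'(x)d=-T'(y)^\top d$ for all $x$ and $y$. Both sides are therefore constant, and equal to $Sd$. □

The next theorem extends the known decomposition of a convex polynomial into a linear part and a part which is coercive on a subspace (see [3]).

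**Theorem 6.2.** *Let $T$ be a pre-monotone polynomial operator which is asymptotically hypomonotone or is a gradient. Then for every $y\in\mathbb{R}^n$,*

$$\frac{\langle F(u),u-y\rangle}{\|u\|}\to+\infty\quad\text{as }\|u\|\to\infty,\ u\in U.$$

**Proof.** Since $S$ is skew-symmetric, $\langle T(u)-F(u),u-y\rangle=O(\|u\|)$. So if the conclusion fails, the set

$$Z=\{u\in U:\langle T(u),u-y\rangle\le C\|u\|\}$$

is unbounded for some $C$. For any $e\in\mathbb{R}^n$, (2) gives

$$\langle T(u),e\rangle\le\langle T(u),u-y\rangle+\left(\|T(y+e)\|+\sigma(y+e)\right)\|u-y-e\| .$$

Let $e$ run over the coordinate vectors and their negatives. We find, with a new constant, that

$$\|T(u)\|\le C(1+\|u\|),\qquad\langle T(u),u\rangle\le C(1+\|u\|)\qquad\forall u\in Z.\tag{18}$$

We will produce a unit vector $d\in U$ satisfying the hypotheses of Lemma 6.1. This contradicts $U\cap W=\{0\}$.

Suppose first that $T$ is asymptotically hypomonotone. Take $u^k\in Z$ with $r_k=\|u^k\|\to\infty$ and $u^k/r_k\to d$. By (18) and (9) with $v=0$, we have $d\in V$. Hence $w^k=u^k-\Pi u^k=o(r_k)$, and (18) gives $\langle T(u^k),w^k\rangle=o(r_k^2)$. Now (9) with $v=\Pi u^k$ shows that $\Pi T(w^k)=o(r_k)$. By (8),

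$$r_k^{-2}\langle T(u^k),u^k\rangle\to\langle Ad,d\rangle ,$$

and this limit is nonpositive by (18). On the other hand, $r^2\langle Ad,d\rangle=\Delta(rd,0)\ge-\sigma(0)|r|$ for all $r$. So $\langle Ad,d\rangle=0$, and $d$ is as required.

Suppose now that $T=\nabla\varphi$. We use two standard facts (see [11]):

- An unbounded semialgebraic set contains a semialgebraic curve $\gamma$, defined and $C^1$ for large $r$, with $\|\gamma(r)\|=r$.
- A semialgebraic function of one variable has a limit, possibly infinite, at $+\infty$.

Take such a curve in $Z$. By l'Hôpital's rule, $\gamma(r)/r$ and $\gamma'(r)$ converge to the same unit vector $d\in U$. By (18),

$$\frac{d}{dr}\varphi(\gamma(r))=\frac{\langle T(\gamma(r)),\gamma(r)\rangle}{r}+\left\langle T(\gamma(r)),\gamma'(r)-\frac{\gamma(r)}r\right\rangle\le o(r).$$

Thus $\varphi(\gamma(r))\le o(r^2)$.

Fix $x$, and write $\gamma(r)-x=l_re_r$ with $l_r>0$ and $\|e_r\|=1$. By (2), the derivative of $s\mapsto\varphi(x+se_r)$ is at least $-\rho$ for $s\ge0$, where $\rho=\|T(x)\|+\sigma(x)$. Therefore

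$$\varphi(x)-\rho l_r\le\varphi(x+se_r)\le\varphi(\gamma(r))+\rho l_r\qquad(0\le s\le l_r).$$

So this polynomial in $s$ is $o(l_r^2)$, uniformly on $[0,l_r]$. By the equivalence of norms on polynomials of bounded degree, its coefficient of $s^j$ is $o(l_r^{2-j})$. Since $e_r\to d$, the function $s\mapsto\varphi(x+sd)$ is affine.

As $x$ was arbitrary, the second derivative of $\varphi$ in the direction $d$ vanishes identically. Hence $d$ satisfies the hypotheses of Lemma 6.1. □

**Theorem 6.3.** *Let $T$ be a pre-monotone polynomial operator on $\mathbb{R}^n$ which is asymptotically hypomonotone (for instance, $\sigma(y)\le C(1+\|y\|)$) or is a gradient. For any polyhedron $K$, the following statements are equivalent:*

i) VI$(T,K)$ *has a solution;*

ii) *$f_T(\cdot,y)$ is bounded above on $K$ for some $y\in K$;*

iii) *$f_T(y,\cdot)$ is bounded below on $K$ for some $y\in K$;*

iv) *there is $y\in K$ with $\langle T(y),d\rangle\ge0$ for all $d\in K^\infty\cap W$;*

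v) P5″ *holds.*

*Moreover, the range of $T+N_K$ is the polyhedron*

$$T(0)+S(K)+U+(K^\infty)^\circ.\tag{19}$$

**Proof.** The implications i) ⇒ iii) ⇒ iv) are immediate, and v) ⇒ i) is Theorem 2.1. For $d\in K^\infty\cap W$ we have $f_T(y+sd,y)=-s\langle T(y),d\rangle$, so ii) ⇒ iv). It remains to show that iv) implies ii) and v).

By Farkas' Lemma, $(K^\infty\cap W)^\circ=(K^\infty)^\circ+U$. In view of (17), statement iv) says that there are $y\in K$ and $u^0\in U$ with

$$q:=T(0)+Sy+u^0\in-(K^\infty)^\circ.\tag{20}$$

Since $S$ is skew-symmetric and $F(\pi x)-u^0\in U$,

$$\langle T(x),x-y\rangle=\langle q,x-y\rangle+\langle F(\pi x)-u^0,\pi x-y\rangle .\tag{21}$$

The first term is bounded below on the polyhedron $K$, by (20). By Theorem 6.2, the second term is a continuous function of $\pi x$ which tends to $+\infty$ with $\|\pi x\|$. This proves ii).

Suppose that P5″ fails, and take $x^k$, $d$, $\delta_k$ and $\Lambda$ from Lemma 2.3. By (4) and (21), $\{\pi x^k\}$ is bounded, so $d\in K^\infty\cap W$. We conclude as in the affine case (compare [16]). By (17),

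$$T(x^k)/\|x^k\|\to Sd,\qquad\delta_k/\|x^k\|\to-\langle Sd,d\rangle=0 .$$

Lemma 2.3 iii) then gives $\langle Sd,e\rangle\ge0$ for all $e\in\Lambda$. Since $y-x^1\in\Lambda$,

$$-\delta_1=\langle T(x^1),d\rangle=\langle T(y),d\rangle+\langle Sd,y-x^1\rangle\ge0 ,$$

which contradicts $\delta_1>0$. This proves v).

Finally, $T-b$ satisfies the same hypotheses, with the same $S$ and $W$. Condition (20) for $T-b$ says exactly that $b$ lies in the set (19). □

For $d\in W$, the function $\langle T(\cdot),d\rangle$ is affine. Hence iv) is a finite system of linear inequalities, whatever the degree of $T$.

The equivalence of i) and iii) extends Cottle's theorem [8], that feasible monotone linear complementarity problems are solvable. Megiddo's example [22] shows that assuming monotonicity only on $K$ would not be enough. Example 5.4 shows that pre-monotonicity on $\mathbb{R}^n$ alone is not enough either, since there the range is not closed.

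By (1), if $f$ satisfies A1 and A2 and its operator is as in Theorem 6.3, then EP$(f,K)$ is solvable as soon as $f(\cdot,y)$ is bounded above on $K$ for a single $y\in K$.

## 7. Final remarks

Theorem 4.1 holds on any closed convex set, but the results of Sections 5 and 6 do not. The constant operator $(1,0)$ on $\{(x,t):t\ge x^2\}$ has no descent half-line, and the problem has no solution.

A criterion as explicit as Theorem 6.3 iv) should not be expected for all hypomonotone polynomial operators. Let $p:\mathbb{R}^m\to\mathbb{R}^m$ be any polynomial map, and take an integer $N\ge\max\{1,\deg p\}$. Define

$$T(x,v)=\left(\|x\|^{2N}x+v,\ p(x)\right).$$

At $(x,v)$, the quadratic form of the Jacobian, evaluated at $(\xi,\eta)$, is at least

$$\left(\|x\|^{2N}-(1+\|p'(x)\|)^2\right)\|\xi\|^2-\|\eta\|^2 .$$

So $T$ is hypomonotone, and it has a zero exactly when $p$ does. Thus, at the exceptional values of $\lambda$ in Corollary 4.2, one meets arbitrary polynomial systems.

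For operators which are not gradients, Theorem 6.3 covers moduli of at most linear growth, and Example 5.4 shows that it fails for growth of order $3/2$. We have not settled the intermediate exponents.

Finally, we have relied throughout on finite dimension and on polynomial data. Our results do not decide the conjecture of [19] on maximal pre-monotone operators in Hilbert spaces.
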